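# A Short Proof that Separating k-Triangle Inequalities is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-triangle inequalities are valid for concentrator location polytopes. Labbé and Yaman proved that their separation problem is NP-complete. We give a short proof in which a count of heavy arcs replaces the original exchange arguments. It establishes strong NP-completeness, even for points of the uncapacitated linear relaxation. We also prove, without sequential lifting, that these inequalities define facets when certain triples of nodes respect the capacity. The published facet conditions omit $k$ of these triples, and we show that they are necessary.

**Keywords:** concentrator location, polyhedral analysis, separation, NP-completeness

## 1. Introduction

In this paper, we revisit a family of inequalities for the *Quadratic Capacitated Concentrator Location Problem (QCL)*. In this problem, some nodes of a network receive concentrators of limited capacity, and every other node is assigned to one of them. Labbé and Yaman [5] describe several families of facets of the associated polytope, among them the *$k$-triangle inequalities*. Their longest proof, which occupies their appendix, shows that separating this family is NP-complete [5, Theorem 4]. We take this as their main theorem, and our aim is to give it a simpler proof.

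The proof in [5] is a reduction from linear ordering, and it is the only proof we know of. Its difficult part is to recover an ordering from an arbitrary violated inequality. The inequality is first truncated by means of an auxiliary proposition. It is then brought to a normal form by a series of exchanges, with cases according to which of three special nodes occur and where.

We keep the skeleton of that reduction: an ordering problem, a copy of each item, and three special nodes. We change the values, so that the large coordinates form a matching and all the others add up to at most 1. Counting then determines the node set of a violated inequality, and one estimate finishes the proof. No truncation or exchange is needed, and no result of [5] is used. We also give a direct proof of the facet theorem for the same family [5, Theorem 3], whose statement needs a small correction.

Related work includes the stable set approach of Avella and Sassano [1] to the $p$-median polytope, on which the formulation below is based. Baïou and Barahona [2] give a separation algorithm for odd cycle inequalities in uncapacitated facility location. For algorithms and further background on concentrator location, see [6, 8].

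Section 2 fixes the notation. Section 3 treats validity and facets. Section 4 contains the main proof, which needs from Section 3 only the definition of the inequalities.

## 2. Formulation of QCL

Let $I$ be a set of $n$ nodes and let $A=\{(i,j): i,j\in I,\ i\ne j\}$. The variable $x_{ij}$ is 1 if $i$ is assigned to $j$. A node that is assigned to no other node is a concentrator. For $B\subseteq A$, we write $x(B)=\sum_{(i,j)\in B}x_{ij}$. The uncapacitated problem has the constraints

$$x_{ij}+\sum_{l\in I\setminus\{j\}}x_{jl}\le 1\qquad \forall (i,j)\in A. \tag{1}$$

Its linear relaxation is $R=\{x\ge 0: x \text{ satisfies (1)}\}$.

Capacities matter only in Section 3. They are given by demands $a_i$, symmetric traffic values $T_{im}\ge0$ and a bound $M$. A set $C\subseteq I$ is a *quadratic cover* if

$$\sum_{i\in C}a_i+\sum_{i\in C}\sum_{m\in I\setminus C}T_{im}>M.$$

As in [5], we assume throughout that $a_i\ge\sum_m T_{im}$ for all $i$ and that no pair of nodes is a quadratic cover. By the first assumption, every superset of a quadratic cover is a quadratic cover.

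We identify sets of arcs with their incidence vectors. A set of arcs is *feasible* if it consists of node-disjoint stars, each directed towards its center, and no star has a quadratic cover as its node set. The QCL polytope $P_Q$ is the convex hull of the feasible sets. Every matching is feasible, so $P_Q$ contains $0$ and the unit vectors and is full dimensional.

## 3. Polyhedral analysis

**Definition 1.** Let $k\ge1$ and let $I'$ be a sequence of $2k+1$ distinct nodes, which we name $1,\dots,2k+1$ after their positions. The *$k$-triangle* on $I'$ has the arc set

$$A'=\{(i,i+1):1\le i\le 2k\}\cup\{(j,l): j,l\in I' \text{ odd},\ j>l\}.$$

The corresponding *$k$-triangle inequality* is

$$x(A')\le k. \tag{2}$$

**Proposition 1** ([5]). *Inequality (2) is valid for $P_Q$.*

**Proof:** Partition $A'$ into blocks $B_0,\dots,B_k$. Here $B_0=\{(1,2)\}$ and, for $j\ge1$, $B_j$ consists of $(2j,2j+1)$ and the arcs of $A'$ leaving $2j+1$. By (1), a feasible set meets each block at most once.

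Let $2j+1$ be the first odd node that is not assigned to a successor in the sequence. It exists because $2k+1$ has no successor. No earlier odd node is a concentrator, whereas $2j$ is one if $j\ge1$. Hence the feasible set misses $B_j$. □

Call a feasible set *tight* if it has $k$ arcs in $A'$.

**Theorem 1.** *Suppose that $\{p,q-1,q\}$ is not a quadratic cover for any $q\in\{2,\dots,2k+1\}$ and $p\in I'\setminus\{q-1,q\}$, except possibly when $p$ is odd, $q$ is even and $p<q$. Then (2) defines a facet of $P_Q$.*

**Proof:** We use the following tight matchings, versions of which appear in the lifting proof of [5]:

$$\begin{aligned}
X_p&=\{(i,i+1)\in A': i \text{ odd and } i<p,\text{ or } i\text{ even and } i>p\} && (p \text{ odd}),\\
Y_{pq}&=X_q-(p,p+1)+(p+1,q) && (p\text{ even},\ q<p \text{ odd}),\\
Z_p&=X_{2k+1}-(p-1,p)+(2k+1,p-1) && (p\text{ even}).
\end{aligned}$$

Each covers exactly $I'\setminus\{p\}$. Suppose that all tight sets satisfy $\alpha x=\alpha_0$. As $P_Q$ is full dimensional, it suffices to show that $\alpha$ is constant on $A'$ and zero elsewhere (see [7]).

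Let $p$ be even and let $q<p$ be odd. Comparing $Y_{pq}$ with $X_q$, then $X_{p-1}$ with $X_{p+1}$, and then $Z_p$ with $X_{2k+1}$, we get

$$\alpha_{p+1,q}=\alpha_{p,p+1}=\alpha_{p-1,p}=\alpha_{2k+1,p-1}.$$

The first equality, for the even node $2k$, shows that the last term is $\alpha_{2k,2k+1}$. So $\alpha$ is constant on $A'$.

Now let $(p,q)\notin A'$. We have $\alpha_{pq}=0$ as soon as some tight set stays feasible when $(p,q)$ is added. If at most one of $p,q$ lies in $I'$, one of the above matchings avoids both nodes and will do. Otherwise, we use the table below. In each row, adding $(p,q)$ gives single arcs and one star on three nodes, which is not a quadratic cover by hypothesis.

| $p$ | $q$ | tight set | star on three nodes |
|---|---|---|---|
| odd | odd and $>p$, or even and $<p$ | $X_p$ | $\{p,q-1,q\}$ |
| odd | even and $>p+1$ | $X_p-(q,q+1)+(q+1,q-1)$ | $\{q+1,q-2,q-1\}$ |
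| even | even | $Z_p$ | $\{p,q-1,q\}$ |
| even | odd, other than $1$ and $p+1$ | $Y_{p1}$ | $\{p,q-1,q\}$ |
| even | $1$ | $Y_{p1}$ | $\{1,p,p+1\}$ |

The rows cover all arcs within $I'$ that are not in $A'$. □

The triples in Theorem 1 are those listed in the five conditions of [5, Theorem 3], together with $\{1,2m,2m+1\}$ for $m=1,\dots,k$. The proof in [5] also uses these additional triples. They are obtained by letting the index $t$ in its fourth condition start at 0 instead of 1, and they cannot be dropped.

**Proposition 2.** *If $\{1,2m,2m+1\}$ is a quadratic cover for some $m\in\{1,\dots,k\}$, then (2) does not define a facet of $P_Q$.*

**Proof:** A tight set containing $(1,2m+1)$ misses $B_0$, so it meets $B_m$. As $2m+1$ is a concentrator, the set contains $(2m,2m+1)$, which violates the capacity. Hence all tight sets satisfy $x_{1,2m+1}=0$, and this equation is not a multiple of $x(A')=k$. □

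For $k=1$, the five conditions in [5] are vacuous, so $n=4$, $a_i=1$, $T=0$ and $M=2$ give a counterexample to the printed statement. By Proposition 2, Theorem 1 covers every case in which that statement is true.

## 4. Separation of k-triangle inequalities

The *separation problem* asks whether a given rational vector $x$ violates (2) for some $k\ge1$ and some sequence $I'$. We use one external result.

**Feedback Arc Set** ([4]; see also [3, problem GT8]). *Given a digraph $(V,E)$ without loops or parallel arcs and an integer $f$ with $0\le f<|E|$, it is NP-complete to decide whether deleting at most $f$ arcs can make the digraph acyclic.*

**Theorem 2.** *Separating the $k$-triangle inequalities is NP-complete. It is NP-complete in the strong sense, even for points $x\in R$ that satisfy all $k$-triangle inequalities with $2k+1<n$.*

**Proof:** A violated sequence is a certificate, so the problem is in NP.

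*Construction.* Given $(V,E)$ and $f$, add a root $r$ and put

$$W=V\cup\{r\},\qquad H=E\cup\{(r,v):v\in V\}.$$

Let $H_v$ be the set of arcs of $H$ leaving $v$. The set $I$ consists of $W$, a copy $v'$ of each $v\in W$, and one more node $t$. Define

$$\beta=\frac1{|W|+2},\qquad \varepsilon=\frac{\beta}{|E|+(f+1)|V|}.$$

The *light* arcs and their values are

$$x_{uv}=\varepsilon\ \ ((u,v)\in E),\qquad x_{rv}=x_{r't}=(f+1)\varepsilon\ \ (v\in V),\qquad x_{tv}=\beta\ \ (v\in W).$$

Thus $x(H)=\beta$, each light arc has value at most $\beta$, and the light arcs have total value at most $(|W|+2)\beta=1$. The *heavy* arcs are the arcs $(v,v')$ for $v\in W$. Their values $x_{vv'}\in[1-2\beta,1-\beta]$ are defined by

$$x_{vv'}+x_{tv}+x(H_v)=1. \tag{3}$$

All other coordinates are 0. Every coordinate is a multiple of $\varepsilon$, and $1/\varepsilon$ is an integer of order $O(|V|^4)$.

The point $x$ lies in $R$. Indeed, (1) holds for $j\in W$, since the arcs leaving $j$ have total value $1-\beta$ and each entering arc has value at most $\beta$. It holds for $j=v'$, where the corresponding bounds are $\beta$ and $1-\beta$. It holds for $j=t$, since no heavy arc meets $t$.

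*A feedback arc set gives a violated inequality.* Suppose that $D\subseteq E$, $|D|\le f$ and $E\setminus D$ is acyclic. List $V$ as $v_1,\dots,v_s$ so that each arc of $E\setminus D$ points to an earlier node. Consider the sequence

$$v_1,\ v_1',\ \dots,\ v_s,\ v_s',\ r,\ r',\ t,$$

for which $k=|W|$. Its arc set $A'$ contains all heavy and light arcs except possibly those of $D$. Summing (3) over $W$ gives

$$x(A')\ge k-x(D)+x_{r't}\ge k+\varepsilon.$$

*A violated inequality gives a feedback arc set.* Suppose that a $k$-triangle $(I',A')$ has $x(A')>k$. The light arcs contribute at most 1, so $A'$ has at least $k$ heavy arcs. These are node-disjoint and $|I'|=2k+1$. Hence there are exactly $k$ of them, say $(v,v')$ for $v\in S$, and they cover all of $I'$ but one node. That node is $t$, since otherwise all light arcs of $A'$ lie in $H$ and $x(A')\le k(1-\beta)+\beta\le k$. So

$$I'=S\cup\{v':v\in S\}\cup\{t\}.$$

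Let $D$ be the set of arcs of $H\setminus A'$ with tail in $S$. Every arc of $A'$ with positive value, other than $(r',t)$, occurs in (3) for some $v\in S$. Summing (3) over $S$ therefore gives

$$0<x(A')-k\le x\bigl(A'\cap\{(r',t)\}\bigr)-x(D).$$

It follows that $(r',t)\in A'$, so $r\in S$, and that $x(D)<(f+1)\varepsilon$. Thus $D$ contains no arc $(r,v)$. All these arcs then belong to $A'$, which forces $S=W$. Consequently $D=E\setminus A'$ and $|D|\le f$.

Finally, $E\setminus D$ is acyclic. A node $v$ on a cycle in $E\cap A'$ would be the tail of two arcs of $A'$, namely the cycle arc and $(v,v')$. It would therefore have an odd position in the sequence. But every arc of $A'$ between odd positions points to an earlier one, so no such cycle exists.

This proves the reduction. Since $S=W$ means $I'=I$, the point $x$ also satisfies every $k$-triangle inequality with $2k+1<n$. □
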